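# Sharp Out-of-Sample Guarantees for Holistic Robust Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The holistic robust predictor of Bennouna, Van Parys and Lucas bounds the expected cost of all decisions at once from $T$ noisy and partly corrupted samples. If its parameters exceed the power of the adversary by a slack $\delta$, it is known to fail with probability at most $\exp(-rT+O(\delta^{-d}\log(1/\delta)))$ in dimension $d$. We show that the second term is governed by the shape of the noise set, and we determine its order for every $p$-norm ball. For Euclidean noise it is $\Theta(\delta^{-d/2})$, the square root of the covering number. No slack is needed in the corruption level. Without such slack, and for $d\ge2$, the exponent $r$ survives exactly when the Euclidean noise slack is of larger order than $T^{-2/(d-1)}$. Our upper bound applies to arbitrary noise sets and also gives a uniform finite-sample guarantee against oblivious adversaries.

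## 1 Introduction

Consider the problem $\min_{x\in\mathcal X}\mathbb E_P[\ell(x,\xi)]$, where $\xi$ has an unknown law $P$ on a compact set $\Sigma\subset\mathbb R^d$ and each $\ell(x,\cdot)$ is continuous. An adversary sees independent samples $\xi_1,\dots,\xi_T$ from $P$ and returns $\zeta_1,\dots,\zeta_T\in\Sigma$. It must keep $\zeta_t-\xi_t$ in a noise set $\mathcal N'$ for all but at most $\alpha'T$ indices, which we call misspecified. We observe only the empirical distribution $\hat P_T$ of the $\zeta_t$.

Bennouna, Van Parys and Lucas (2022), henceforth BVL, estimate the cost by the holistic robust (HR) predictor
$$\hat c_{\rm HR}(x,\hat P_T)=\sup\{\mathbb E_{P'}[\ell(x,\xi)]:\ \mathrm{LP}_{\mathcal N}(\hat P_T,Q)\le\alpha,\ \mathrm{KL}(Q\|P')\le r\}.$$
Here $P',Q$ range over laws on $\Sigma$, and $\mathrm{LP}_{\mathcal N}(\hat P,Q)$ is the least probability of $\zeta-\xi\notin\mathcal N$ over couplings of $\zeta\sim\hat P$ and $\xi\sim Q$. Throughout, $0\in\mathcal N'\subseteq\mathcal N$ are compact, $0\le\alpha'\le\alpha<1$ and $r>0$. We write $\eta=\alpha-\alpha'$.

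### 1.1 Robustness

The quantities of interest are the worst-case disappointment probability and its *excess* over the nominal exponent:
$$\Pi_T=\sup\ \Pr\big(\exists x:\ \hat c_{\rm HR}(x,\hat P_T)<\mathbb E_P[\ell(x,\xi)]\big),\qquad \mathcal E_T=rT+\log\Pi_T.$$
The supremum runs over laws, decision sets, losses and adversaries. The main guarantee of BVL (Theorem 3.1) is that $\mathcal E_T=O(1)$ when there is slack in both parameters. Its finite-sample form, for $\mathcal N=\mathcal N'+B(0,\delta)$ and $\eta=\delta$, is
$$\mathcal E_T\le \mathrm{cov}(\Sigma,\delta)\log(4/\delta),\tag{1}$$
where $\mathrm{cov}$ denotes the covering number. On a cube this is of order $\delta^{-d}\log(1/\delta)$. Slack makes the predictor more conservative, so it matters how much of it is really needed.

### 1.2 Earlier Guarantees

For one decision and clean data, Van Parys et al. (2021) show that the KL predictor has exponent $r$, and Ming et al. (2026) remove the prefactor. Liu et al. (2023) show that this predictor can fail uniformly over decisions. They restore uniformity by Wasserstein or Lévy–Prokhorov smoothing, and consider both orders of composition. Bennouna et al. (2023) treat noise at test time, and Chan et al. (2024) prove asymptotic coverage under oblivious corruption.

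A second line of work restricts the losses. Birrell and Shen (2026) use covering numbers of the loss class. Tolerant adversarial learning (Ashtiani et al., 2023; Bhattacharjee et al., 2022) exploits a gap between two radii for classes of finite VC dimension. For unrestricted losses we know of no improvement of the order of (1), and of no matching lower bound.

### 1.3 Contributions

We keep the predictor unchanged and replace the covering number by a quantity adapted to the noise sets (Theorem 3.1). For $p$-norm balls we prove matching lower bounds (Theorem 3.2). For Euclidean noise of fixed radius and $d\ge2$, the comparison is as follows.

| | From (1) | This paper |
|---|---|---|
| $\sup_T\mathcal E_T$ when $\eta=\delta$ | $O(\delta^{-d}\log(1/\delta))$ | $\Theta(\delta^{-d/2})$ |
| Slack in $\alpha$ | required | not required |
| Noise slack preserving the exponent $r$ | $\delta\gg(\log T/T)^{1/d}$ suffices | if and only if $\delta\gg T^{-2/(d-1)}$, for $\eta=0$ |

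The last threshold is far below $T^{-1/d}$, the typical distance between neighbouring uniform samples. Theorem 3.3 extends the upper bound to oblivious adversaries, for which BVL have only a pointwise asymptotic guarantee.

Several tools are borrowed. The relay points of Proposition 2.2 follow the Steiner spanners of Le and Solomon (2019). Proposition B.3 uses Tukey's (1947) statistically equivalent blocks and the usual generating-function bound for integer partitions. Lemma B.4 extends the bracketing bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5) to maxima over many orders. For chaining of likelihood ratios, see Wong and Shen (1995) and Cesa-Bianchi and Lugosi (2001). The lower bound sums over types as in Shtarkov (1987).

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log^\pm$ for the positive and negative parts of the logarithm. Positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants. Probabilities are outer probabilities where necessary.

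## 2 The Geometry of Noise

The proofs for this section are in Appendix A.

### 2.1 Chain Covers

**Definition 2.1.** A *chain cover* of size $M$ and height $L\in\{2,3,\dots,\infty\}$ consists of Borel functions $a_j,b_j:\Sigma\to\mathbb R$, $j\in[M]$, with each $a_j$ taking at most $L$ values, such that for all $\xi,\zeta\in\Sigma$,
$$\zeta-\xi\in\mathcal N'\ \Longrightarrow\ a_j(\xi)\le b_j(\zeta)\text{ for some }j\ \Longrightarrow\ \zeta-\xi\in\mathcal N.$$

Relations of the form $a(\xi)\le b(\zeta)$ are known as Ferrers relations. Our main example is $\|\xi-y\|\le\epsilon-\|\zeta-y\|$, which says that the path from $\xi$ to $\zeta$ through a relay point $y$ is short.

### 2.2 Norm Balls

By the *ball setting* we mean that $\|\cdot\|$ is the $p$-norm, $1\le p\le\infty$, and
$$\Sigma=[0,1]^d,\qquad \mathcal N=B(0,\epsilon),\qquad \mathcal N'=B(0,\epsilon-\delta),\qquad 0<2\delta\le\epsilon\le1/40.$$
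Put $q=\min(p,2)$ for $p<\infty$ and $q=1$ for $p=\infty$, and define
$$\mu=\epsilon^{-d}(\epsilon/\delta)^{(d-1)/q}.$$
Constants in this section depend only on $d$ and $p$.

**Proposition 2.2 (Small chain covers).**

(i) If $\mathcal N'+B(0,\delta)\subseteq\mathcal N$, there is a chain cover of size $\mathrm{cov}(\Sigma,\delta/2)$ and height 2.

(ii) In the ball setting there is a chain cover of size at most $C\mu$ and height at most $5\epsilon/\delta$.

The saving in (ii) has two causes. A relay point may slide along the segment from $\xi$ to $\zeta$ at no cost. It may also move sideways by about $\epsilon(\delta/\epsilon)^{1/q}$ before using up the slack.

The matching obstruction is a *ladder* of width $m$ and height $h$. This is a family of points $\xi_{ik},\zeta_{ik}\in\Sigma$, $i\in[m]$, $k\in[h]$, with $\zeta_{ik}-\xi_{ik}\in\mathcal N'$ and
$$\zeta_{ik}-\xi_{i'k'}\in\mathcal N\quad\text{only if}\quad (i',k')=(i,k)\ \text{ or }\ k'<k.$$

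**Proposition 2.3 (Large ladders).** In the ball setting there is a ladder of height $\lfloor\epsilon/\delta\rfloor$ and width $m_0\ge2$, with $m_0\asymp\mu$. There are also three points of $\Sigma$ at distance greater than $\epsilon$ from each other and from all ladder points.

## 3 Holistic Robustness

### 3.1 Adaptive Adversaries

Define
$$\Phi_{M,L}(s)=\begin{cases}\sqrt{Ms},& s\le ML^2,\\[2pt] ML\Big(1+\tfrac12\log\dfrac{s}{ML^2}\Big),& s>ML^2.\end{cases}$$
This function is at most $\sqrt{Ms}$ and is nondecreasing in $M$, $L$ and $s$. It changes by a bounded factor when they do.

**Theorem 3.1 (Uniform guarantee).** Suppose there is a chain cover of size $M$ and height $L$. Then for every $T\ge1$,
$$\mathcal E_T\le-\frac{\eta rT}{2}+\min\Big\{40\,\Phi_{M,L}\big((1+2r)T\big),\ \ C\Big(\sqrt r+\frac1{\sqrt r}\Big)\frac{M}{\sqrt\eta}\Big\}.$$
The constant $C$ is absolute, and the second entry is $+\infty$ if $\eta=0$.

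Both entries of the minimum are attained.

**Theorem 3.2 (Exact order of the excess).** In the ball setting the following hold, with constants depending only on $d,p,r,\alpha'$.

(a) If $\eta=0$, then $\mathcal E_T\asymp\min\{T,\Phi_{\mu,\epsilon/\delta}(T)\}$ for all $T\ge C$.

(b) If $(\delta/\epsilon)^2\le\eta\le c$, then
$$\mathcal E_T\asymp\min\{T,\ \sqrt{\mu T},\ \mu/\sqrt\eta\}\qquad\text{for }C\le T\le c\mu\eta^{-3/2}.$$
Moreover, $\mathcal E_T\le0$ for $T\ge C\mu\eta^{-3/2}$, and $\sup_T\mathcal E_T\asymp\mu/\sqrt\eta$.

The two theorems are proved in Appendices B and C. The instances attaining the lower bounds have finitely many decisions and may depend on $T$.

### 3.2 Oblivious Adversaries

An adversary is oblivious if the pairs $(\xi_t,\zeta_t)$ are i.i.d. with $\Pr(\zeta_t-\xi_t\notin\mathcal N')\le\alpha'$. For this model BVL propose
$$\hat c_{\rm HRo}(x,\hat P_T)=\sup\{\mathbb E_{P'}[\ell(x,\xi)]:\ \mathrm{KL}(\hat P_T\|Q)\le r,\ \mathrm{LP}_{\mathcal N}(Q,P')\le\alpha\}.$$

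**Theorem 3.3 (Uniform guarantee, oblivious case).** Define $\mathcal E_T$ using $\hat c_{\rm HRo}$ and oblivious adversaries. Then the bound of Theorem 3.1 holds with $M+1$ in place of $M$.

### 3.3 Special Cases

**General noise sets.** Insert Proposition 2.2(i) into Theorem 3.1 and maximize over $T$. For fixed $r$ this gives $\sup_T\mathcal E_T=O(\mathrm{cov}(\Sigma,\delta/2)\log(2/\eta))$, which recovers (1) up to constants. For $\eta=0$ it gives $\mathcal E_T=O(\log T)$. Thus slack in $\alpha$ is not needed for the exponent $r$.

**Dimension one.** For $d=1$, the construction in Proposition 2.2(ii) works without rounding when $\delta=0$. It has size $O(1/\epsilon)$ and infinite height. Hence $\mathcal E_T=O(\sqrt{T/\epsilon})$ with no slack in either parameter.

### 3.4 Slack Selection

**Corollary 3.4.** Fix $r$, $\alpha'$ and a true noise radius $\epsilon'\in(0,1/40)$. Consider the ball setting with $\epsilon=\epsilon'+\delta$, and let $\chi=(d-1)/q$.

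(i) If $\eta=\delta\to0$, then $\sup_T\mathcal E_T\asymp\delta^{-\chi-1/2}$. The largest $T$ with $\Pi_T>e^{-rT}$ is of order $\delta^{-\chi-3/2}$.

(ii) If $d\ge2$, $\eta=0$ and $\delta=\delta_T\to0$, then $\limsup_T\frac1T\log\Pi_T\le-r$ if and only if $T\delta_T^{\chi}\to\infty$.

*Proof.* Here $\mu\asymp\delta^{-\chi}$, so (i) follows from Theorem 3.2(b). By Theorem 3.2(a), $c\min(T,\mu)\le\mathcal E_T\le C\sqrt{\mu T}$, which gives (ii). ∎

The order in (i) is $\delta^{-d/2}$ for $2\le p<\infty$, and $\delta^{-(d-1/2)}$ for $p\in\{1,\infty\}$.

## 4 Conclusion

Protection against noise also reduces the statistical cost of uniformity, by an amount that depends on the smoothness of the noise set. Our sharpness results concern fixed $d$ and $r$, and our constants, unlike (1), depend on $r$. We leave open matching lower bounds for oblivious adversaries and the full range $0<\eta<(\delta/\epsilon)^2$.

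## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 2.2

(i) Cover $\Sigma$ by closed balls $B_j$ of radius $\delta/2$. Take $a_j(\xi)=\mathbf 1\{\xi\notin B_j\}$ and $b_j(\zeta)=-\mathbf 1\{\zeta\notin B_j+\mathcal N'\}$. Then $a_j(\xi)\le b_j(\zeta)$ means $\xi\in B_j$ and $\zeta\in B_j+\mathcal N'$, and both implications follow.

(ii) For $y\ne0$ and all $w$,
$$\|y+w\|+\|y-w\|\le2\|y\|+C\|w\|^q\|y\|^{1-q}.\tag{2}$$
For $q=1$ this is the triangle inequality. Otherwise it is the standard bound on the modulus of smoothness (Lindenstrauss, 1963).

Call $y\in\Sigma$ a wall point if one of its coordinates is a multiple of $\epsilon/(12d)$. Let $Y$ be a $\beta$-net of the wall points, where $\beta=c\epsilon(\delta/\epsilon)^{1/q}$ and $c\le1/8$. We may take $|Y|\le C\epsilon^{-1}\beta^{1-d}\le C\mu$.

We claim that whenever $v=\zeta-\xi$ has norm at most $\epsilon-\delta$, some $y\in Y$ satisfies
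$$\|y-\xi\|+\|\zeta-y\|\le\epsilon-\delta/2.\tag{3}$$
If $\|v\|\le\epsilon/4$, take any $y\in Y$ within $\epsilon/4$ of $\xi$. Otherwise the middle third of $[\xi,\zeta]$ contains a wall point. So some $y\in Y$ equals $\xi+tv+w$, with $t\in[1/3,2/3]$ and $\|w\|\le\beta$. Add (2) for $tv$ and for $(1-t)v$, and subtract $\|tv-w\|+\|(1-t)v+w\|\ge\|v\|$. This gives
$$\|tv+w\|+\|(1-t)v-w\|\le\|v\|+C\beta^q\epsilon^{1-q},$$
which implies (3) for small $c$.

Let $a_y(\xi)$ be $\|\xi-y\|$ rounded up to a multiple of $\delta/2$ and capped at $2\epsilon$. Let $b_y(\zeta)=\epsilon-\|\zeta-y\|$. The first implication of Definition 2.1 follows from (3), and the second from the triangle inequality. Each $a_y$ takes at most $4\epsilon/\delta+2\le5\epsilon/\delta$ values. ∎

### A.2 Proof of Proposition 2.3

There is a unit vector $e$ such that
$$\|e+w\|\ge1+c\min(\|w\|,1)^q\qquad\text{for all }w\perp e.\tag{4}$$
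For $p\le2$ take a coordinate vector. For $p>2$ take $e$ proportional to $(1,\dots,1)$. For finite $p>2$, the power mean inequality gives $\|e+w\|\ge(1+d^{2/p-1}\|w\|_2^2)^{1/2}$. For $p=\infty$, use $\max_iw_i\ge\|w\|/d$.

Choose a maximal set $\{w_i\}\subset e^\perp\cap B(0,\epsilon/4)$ with mutual distances above $C\epsilon(\delta/\epsilon)^{1/q}$. By volume comparison its size is of order $(\epsilon/\delta)^{(d-1)/q}$. Given a centre $y$, put
$$\xi_{ik}=y+w_i-2k\delta e,\qquad \zeta_{ik}=\xi_{ik}+(\epsilon-\delta)e,\qquad 1\le k\le\epsilon/\delta.$$
Then $\zeta_{ik}-\xi_{i'k'}=(\epsilon-\delta+2(k'-k)\delta)e+w_i-w_{i'}$. If $k'>k$, its norm is at least $\epsilon+\delta$ by (4). If $k'=k$ and $i'\ne i$, its norm is at least $\epsilon-\delta+c\epsilon^{1-q}\|w_i-w_{i'}\|^q$, which exceeds $\epsilon$ for large $C$.

This ladder lies within $3\epsilon$ of $y$. The cube contains $\lfloor1/(8\epsilon)\rfloor^d\ge5$ non-overlapping cubes of side $8\epsilon$. Reserve three of their centres, and place a copy of the ladder at each remaining centre. The copies together form the required ladder. ∎

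## Appendix B. Proofs of Theorems 3.1 and 3.3

Constants in this appendix are absolute. Let $\omega_1,\dots,\omega_T$ be i.i.d. in a space $(\Omega,P)$ carrying real measurable functions $a_1,\dots,a_M$, each with at most $L$ values.

- In the adaptive case, $\omega=\xi$ and the $a_j$ come from the chain cover.
- In the oblivious case, $\omega=(\xi,\zeta)$. We add the function $a_0=\mathbf 1\{\zeta-\xi\in\mathcal N'\}$ and count it in $M$.

A *$j$-segment* is a set $\{a_j\le s\}$ with $s\in[-\infty,\infty]$. Let $\mathcal F$ consist of the nonnegative functions with finitely many values whose superlevel sets are unions of one $j$-segment for each $j$. This class is closed under nondecreasing nonnegative transformations. For any integrable $f\ge0$, put
$$\Lambda(f)=\sum_{t}\log f(\omega_t)-T(\mathbb Ef-1).$$

We use the distributional transform (Rüschendorf, 2009). After adjoining an independent uniform variable and deleting a null set, $a_j=F_j^{-1}(U_j)$, where $F_j$ is the distribution function of $a_j$ and $U_j$ is uniform on $(0,1)$. Every $j$-segment then has the form $\{U_j\le s\}$.

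### B.1 Reduction to Likelihood Ratios

Fix $x$ and omit it. Let $\bar\ell=\max_\Sigma\ell$ and $\ell^{\mathcal N}(\zeta)=\max\{\ell(\xi):\xi\in\Sigma,\ \zeta-\xi\in\mathcal N\}$. BVL (Theorem 2.4, Lemmas 3.6 and C.3) prove
$$\hat c_{\rm HR}=\inf_{\tau>\bar\ell}\ \tau-e^{-r}\exp\Big(\sum_t\gamma_t\log(\tau-\ell^{\mathcal N}(\zeta_t))+\alpha\log(\tau-\bar\ell)\Big),\tag{5}$$
$$\hat c_{\rm HRo}=\inf_{\tau>\bar\ell,\ \beta\ge0}\ \tau+\alpha\beta-e^{-r}\exp\Big(\frac1T\sum_t\log\min\{\tau-\ell^{\mathcal N}(\zeta_t),\ \tau-\bar\ell+\beta\}\Big).\tag{6}$$
The weights $\gamma_t\in[0,1/T]$ sum to $1-\alpha$ and are filled in decreasing order of $\ell^{\mathcal N}(\zeta_t)$. We have dropped the endpoint $\tau=\bar\ell$ by continuity.

**Lemma B.1.** In either model, disappointment implies that there are $J>r$ and $f\in\mathcal F$ with $f\le e^J$ and $\Lambda(f)>rT+\eta TJ$.

*Proof.* Choose dual variables whose objective value is below $\mathbb E\ell$. Put
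$$f_0=\frac{\tau-\ell}{\tau-\mathbb E\ell},\qquad \underline f=\min_\Sigma f_0,\qquad W_t=\frac{\tau-\ell^{\mathcal N}(\zeta_t)}{\tau-\mathbb E\ell}.$$
Then $\mathbb Ef_0=1$ and $0<\underline f\le1$. Let $G$ be the set of $t$ with $\zeta_t-\xi_t\in\mathcal N'$. For $t\in G$, choose $j$ with $a_j(\xi_t)\le b_j(\zeta_t)$ and set $S_t=\{a_j\le a_j(\xi_t)\}$. This segment contains $\omega_t$, and $f_0\ge W_t$ on it by Definition 2.1.

*Adaptive case.* By (5), $\sum_t\gamma_t\log W_t+\alpha\log\underline f>r$. Let $e^J=\max\{W_t:\gamma_t>0\}$, so that $J>r$. Since $\gamma_t=1/T$ whenever $W_t<e^J$,
$$\sum_t\log\min(W_t,e^J)=T\sum_t\gamma_t\log W_t+\alpha TJ>rT+\alpha T(J-\log\underline f).$$
Let $f$ be the maximum of $\underline f$ and the functions $\min(W_t,e^J)\mathbf 1_{S_t}$, $t\in G$. Then $f\le f_0$, so $\mathbb Ef\le1$. Replacing the terms on the left by $\log f(\omega_t)$ loses nothing for $t\in G$. It loses at most $J-\log\underline f$ for each of the at most $\alpha'T$ other indices. Hence $\Lambda(f)>rT+\eta TJ$.

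*Oblivious case.* Let $V=\underline f+\beta/(\tau-\mathbb E\ell)$. By (6),
$$\frac1T\sum_t\log\min(W_t,V)>r+\log\big(1+\alpha(V-\underline f)\big).$$
Let $f_1$ be the maximum of $\underline f$, $V\mathbf 1\{a_0=0\}$ and the functions $\min(W_t,V)\mathbf 1_{S_t}$, $t\in G$. Then $f_1(\omega_t)\ge\min(W_t,V)$ for every $t$. Also $f_1\le f_0+(V-\underline f)\mathbf 1\{a_0=0\}$, so $\mathbb Ef_1\le Z:=1+\alpha'(V-\underline f)$.

With $f=f_1/Z$ and $e^J=V/Z$ we obtain
$$J\ge\frac1T\sum_t\log f(\omega_t)>r+\log\big(1+\eta(V-\underline f)/Z\big).$$
In particular $J>r$. Finally, $(V-\underline f)/Z\ge e^J-1$, and $\log(1+\eta(e^J-1))\ge\eta J$ by concavity. ∎

**Lemma B.2.** Let $J>0$, and let $f\in\mathcal F$ satisfy $f\le e^J$ and $\Lambda(f)>0$. Keeping these properties and not decreasing $\Lambda(f)$, we may assume
$$\sum_t|\log f(\omega_t)|\le\Lambda(f)+2T,\qquad T\,\mathbb E[f(1+\log^+f)]\le\Lambda(f)+2T.\tag{7}$$

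*Proof.* Maximize $\Lambda(\phi\circ f)$ over the compact set of nondecreasing maps $\phi$ from the range of $f$ to $[0,e^J]$, and call the result $f$. For $0\le s<1$, the perturbations $(1-s)f$, $fe^{-s\log^+f}$ and $f+s(1-f)_+$ are admissible. Differentiating at $s=0$ gives, respectively,
$$\mathbb Ef\le1,\qquad T\,\mathbb E[f\log^+f]\le\sum_t\log^+f(\omega_t),\qquad \sum_t\big(1/f(\omega_t)-1\big)_+\le T.$$
The third inequality implies $\sum_t\log^-f(\omega_t)\le T$. Together with the first, this gives $\sum_t\log^+f(\omega_t)\le\Lambda(f)+T$. Both claims follow. ∎

### B.2 A Counting Bound

**Proposition B.3.** For $z>0$,
$$\Pr\big(\sup\nolimits_{\mathcal F}\Lambda>z\big)\le\exp\big(-z+40\,\Phi_{M,L}(T+z)\big).$$

*Proof.* Let $s=T+z$. The claim is trivial for $s\le M$, so assume $s>M$. Fix $\lambda\in(0,1/4]$, and suppose that $f$ satisfies (7) and $\Lambda(f)>z$.

**Rounding.** Let $v_k=\exp(\lambda k|k|)$ for $k\in\mathbb Z$. Draw one uniform variable $V$. Round each value $w\in[v_k,v_{k+1})$ of $f$ up to $v_{k+1}$ if $w>v_k+V(v_{k+1}-v_k)$, and down to $v_k$ otherwise. Leave zero unchanged. The rounding is monotone and unbiased, so the result $g$ lies in $\mathcal F$.

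The logarithmic width $\Delta$ of the interval containing $w$ is at most $2\sqrt{\lambda|\log w|}+\lambda$. Thus
$$\Delta^2/8\le\lambda(1+|\log w|),\qquad \Delta\le1+|\log w|.$$
By Hoeffding's lemma, rounding lowers $\log w$ by at most $\Delta^2/8$ on average. By (7), some value of $V$ therefore gives $\Lambda(g)\ge\Lambda(f)-\lambda(\Lambda(f)+3T)$. Also $\sum_t(1+|\log g(\omega_t)|)\le2(\Lambda(f)+3T)$. Consequently
$$\Lambda(g)>z-9\lambda s+\lambda\sum_t(1+|\log g(\omega_t)|).\tag{8}$$

**Encoding.** Write $g=\max_{k,j}v_k\mathbf 1_{S_{kj}}$, where $S_{kj}$ is a $j$-segment and the maximum is finite. Order the pairs by decreasing $k$, then by increasing $j$. Let $n_{kj}$ count the samples for which $S_{kj}$ is the first segment containing them. These counts sum to $T$. For each $j$ at most $L$ of them are nonzero, since each nonzero count requires a new value of $a_j$. The last term of (8) equals $\sum_{k,j}c_kn_{kj}$, where $c_k=\lambda+\lambda^2k^2$.

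**One array.** Fix an array $n$. We claim that for every real $y$,
$$\Pr\big(\exists g\text{ with array }n:\ \Lambda(g)\ge y\big)\le e^{-y}.\tag{9}$$
List the pairs $(v_k,j)$ in order with multiplicities $n_{kj}$, obtaining $(w_i,j_i)_{i\le T}$. At step $i$, select the remaining sample with the smallest $U_{j_i}$. Let $A_i$ be the set where $U_{j_i}$ is at most the selected value, and put $D_i=P(A_i\setminus\bigcup_{i'<i}A_{i'})$. This procedure depends on $g$ only through $n$.

Given the earlier selections, the remaining samples are i.i.d. from $P$ conditioned on avoiding the earlier sets. As $U_{j_i}$ has no atoms, $D_i/(1-\sum_{i'<i}D_{i'})$ is conditionally the minimum of $T-i+1$ independent uniforms. Hence $D$ is uniform on the simplex $\{x\ge0:\sum_ix_i\le1\}$. Comparing volumes gives
$$\Pr\Big(\sum_iw_iD_i\le\sigma\Big)\le\sigma^T\Big/\prod_iw_i.$$

If $g$ has array $n$, induction shows that the steps belonging to $(k,j)$ select exactly the samples counted by $n_{kj}$. So $A_i\subseteq S_{kj}$ at these steps, and $\mathbb Eg\ge\sum_iw_iD_i$. Therefore
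$$\Lambda(g)\le\sum_i\log w_i-T\log\mathbb Eg\le\sum_i\log w_i-T\log\sum_iw_iD_i,$$
and (9) follows.

**All arrays.** For $\kappa\in(0,1]$, the limit on the number of nonzero counts gives
$$\sum_ne^{-\sum c_kn_{kj}}\le\Big[\kappa^{-2L}\prod_{k\in\mathbb Z}\Big(1+\frac{\kappa^2}{e^{c_k}-1}\Big)\Big]^M\le\kappa^{-2ML}e^{3\pi M\kappa/\lambda}.$$
Here we used $e^{c_k}-1\ge\lambda^2\max(1,k^2)$ and $\int_0^\infty\log(1+a^2/u^2)\,du=\pi a$. By (8) and (9),
$$\log\Pr\big(\sup\nolimits_{\mathcal F}\Lambda>z\big)\le-z+9\lambda s+3\pi M\kappa/\lambda+2ML\log(1/\kappa).$$
If $s\le ML^2$, take $\lambda=\frac14\sqrt{M/s}$ and $\kappa=1$, so that the last term is absent. Otherwise take $\lambda=ML/(4s)$ and $\kappa=ML^2/s$. The claim follows since $9/4+12\pi<40$. ∎

### B.3 A Chaining Bound

**Lemma B.4.** Let $K\ge1$ be an integer and $\rho>0$. There is a family of at most $24^{MK}$ functions with the following property. For each $h\in\mathcal F$ with $h\le1$ and $P(h>0)\le\rho$, some member $u$ satisfies $u\ge h$ everywhere and $\mathbb E(u-h)^2\le24\rho/K^2$.

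*Proof.* Write $\{h>1-k/K\}=\bigcup_jS_{j,k}$ for $k\in[K]$, with $j$-segments $S_{j,k}$ increasing in $k$. Put $\sigma=\rho/(MK)$. We define $u$ in rounds $k=1,\dots,K$, visiting the active indices $j$ in increasing order. All indices are active in round 1.

**Construction.** Suppose $j$ is active in round $k$, and let $A$ be the set on which $u$ is already defined. Put $x_i=P(S_{j,k+i}\setminus A)$ for $0\le i\le K-k$, and $x_{K-k+1}=\infty$. Let $y_i$ be $x_i$ rounded up to a multiple of $2^{-i}\sigma$. Let $m\ge0$ be the first index with $x_{m+1}>y_m$.

Take the largest $s\in[0,1]$ for which $B=\{U_j\le s\}\setminus A$ has mass at most $y_m$. Set $u=1-(k-1)/K$ on $B$, and make $j$ active again in round $k+m+1$. After the last round, set $u=0$ wherever it is undefined.

The block $B$ contains $S_{j,k+m}\setminus A$. So after each round $k$, the function $u$ is defined on all of $\{h>1-k/K\}$. This proves $u\ge h$.

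**Error.** For $i<m$ we have $x_{i+1}\le y_i$, hence $y_{i+1}\le y_i$. Therefore
$$P(B\setminus S_{j,k+i})\le y_m-x_i\le2^{-i}\sigma\qquad(0\le i\le m).$$
If $k+m<K$, then also $B\subseteq S_{j,k+m+1}$. A point of $B$ with $K(u-h)\ge i+1$ must have $k+i\le K$ and lie outside $S_{j,k+i}$. It follows that
$$K^2\,\mathbb E[(u-h)^2\mathbf 1_B]\le y_m+\sigma\sum_{i\ge0}(i+2)^22^{-i}=y_m+22\sigma.$$
The sets $S_{j,k}\setminus A$ of the different steps are disjoint subsets of $\{h>0\}$. Since $y_m\le x_0+\sigma$ and there are at most $MK$ steps, the numbers $y_m$ sum to at most $2\rho$. This gives the error bound.

**Count.** The function $u$ is determined by the active pairs $(j,k)$ and their numbers $y_m/\sigma$. Each such number has $m$ binary digits after the point, which we store in the $m$ following inactive rounds of $j$. The activity pattern and these digits have at most $3^{MK}$ possibilities. The integer parts sum to at most $2MK$, so they have at most $\binom{3MK}{MK}\le8^{MK}$ possibilities. ∎

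For an integer $I\ge1$ and $B\ge1$, let $\mathcal F(I,B)$ consist of the $f\in\mathcal F$ with $f\le e^I$ and $\mathbb E[f(1+\log^+f)]\le B$.

**Proposition B.5.** For all $z$,
$$\Pr\big(\sup\nolimits_{\mathcal F(I,B)}\Lambda>z\big)\le\exp\big(-z+C_0MI+C_0(M^2TBI)^{1/3}\big).$$

*Proof.* **Brackets.** Given $f\in\mathcal F(I,B)$, put
$$h_0=\min(\sqrt f,1),\qquad h_i=\min(\sqrt{e^{-i}f},1)\,\mathbf 1\{f>e^{i-1}\}\quad(i\in[I]).$$
These functions lie in $\mathcal F$, and $\sqrt f=\max_ie^{i/2}h_i$. Let $\rho_0=1$ and $\rho_i=P(f>e^{i-1})$. Summing a geometric series gives $\sum_i(i+1)e^i\rho_i\le10B$.

Increase each $\rho_i$ until $(i+1)e^i\rho_i$ is a positive multiple of $B/(I+1)$. The sum is now at most $11B$, and there are at most $2^{11(I+1)}$ possible vectors $(\rho_i)$.

For $\theta>0$, apply Lemma B.4 to $h_i$ with $K_i=\lceil1/(\theta\sqrt{i+1})\rceil$. Let $\sqrt u$ be the maximum over $i$ of $e^{i/2}$ times the resulting bracket. Then $u\ge f$ and
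$$\mathbb E(\sqrt u-\sqrt f)^2\le24\sum_ie^i\rho_i/K_i^2\le264B\theta^2.$$
Moreover, $u$ belongs to a fixed family of size at most $e^N$, where $N=CM(I+\sqrt I/\theta)\ge1$.

**Chaining.** Let $u_s$ be the minimum of the brackets of $f$ at precisions $\theta,\theta/2,\dots,\theta/2^s$. Put $g_0=u_0$ and $g_s=u_{s-1}(u_s/u_{s-1})^{3^s}$, with $g_s=0$ where $u_{s-1}=0$. As $f$ varies, $g_s$ ranges over at most $\exp(2^{s+1}N)$ functions.

Every fixed $g\ge0$ satisfies $\mathbb Ee^{\Lambda(g)}=(e^{1-\mathbb Eg}\,\mathbb Eg)^T\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-y}$,
$$\Lambda(g_s)\le y+2^{s+2}N\qquad\text{for all }s\ge0\text{ and all }f.$$
Work on this event, and assume $f$ is positive at the samples. With $w=3^{-s}$ and $s\ge1$,
$$\Lambda(u_s)=(1-w)\Lambda(u_{s-1})+w\Lambda(g_s)+T\,\mathbb E[(1-w)u_{s-1}+wg_s-u_s].$$
Taylor's formula at 1 gives $1-w+wx^{1/w}-x\le(1-x)^2/(2w)$ on $[0,1]$. So the last expectation is at most
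$$\frac2w\,\mathbb E(\sqrt{u_{s-1}}-\sqrt f)^2\le C(3/4)^sB\theta^2.$$
Thus $(\Lambda(u_s)-y)_+$ starts at no more than $4N$ and grows at step $s$ by at most $4N(2/3)^s+CTB\theta^2(3/4)^s$.

Since $\Lambda(f)\le\Lambda(u_s)+T\,\mathbb E(u_s-f)$ and $\mathbb E(u_s-f)\to0$, we conclude that $\Lambda(f)\le y+C(N+TB\theta^2)$. Take $\theta^3=M\sqrt I/(TB)$. ∎

### B.4 Completion of the Proofs

On disappointment, Lemmas B.1 and B.2 give $J>r$ and $f\le e^J$ satisfying (7), with
$$X:=\Lambda(f)-rT>\eta TJ.$$
Proposition B.3 with $z=(1+\eta/2)rT$ yields the first entry of the minimum in Theorem 3.1.

For the second entry, let $\eta>0$, put $\Delta=\eta T\min(r,1)$, and let $C_1$ be a large absolute constant. If $\Delta<C_1M$, the second bound follows from the first and $\Phi_{M,L}(s)\le\sqrt{Ms}$.

Suppose $\Delta\ge C_1M$, and put $I=\lceil X/\Delta\rceil$. Then $I\ge\max(J,2)$ and $X>\eta rT/2+I\Delta/4$. By (7), $f\in\mathcal F(I,B)$ with $TB=(r+2)T+I\Delta$. Proposition B.5 and a union bound give
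$$e^{\mathcal E_T+\eta rT/2}\le\sum_{I\ge2}\exp\Big(-\frac{I\Delta}4+C_0MI+C_0(M^2I^2\Delta)^{1/3}+C_0\big(M^2(r+2)TI\big)^{1/3}\Big).$$
For large $C_1$, the second and third terms in the exponent are each at most $I\Delta/16$. By the AM–GM inequality, the fourth is at most $I\Delta/16+CM\sqrt{(r+2)T/\Delta}$. Finally,
$$\sum_{I\ge2}e^{-I\Delta/16}\le1,\qquad \frac{(r+2)T}{\Delta}\le\frac{3(\sqrt r+1/\sqrt r)^2}{\eta}.$$
This proves both theorems. ∎

## Appendix C. Proof of Theorem 3.2

**Lemma C.1.** There is $c_2\in(0,1/e]$, depending only on $r$ and $\alpha'$, with the following property. Take a subladder of width $m\ge2$ and height $h$ of the ladder in Proposition 2.3. If
$$1/h\le\theta\le1,\qquad \eta\theta T\le m,\qquad \nu:=\frac{\theta T}{mh^2}\ge\frac1{c_2},$$
then $\mathcal E_T\ge\frac18mh\log\nu$.

*Proof.* Put $\beta=(1-\alpha')/2$ and $c_1=\min(\beta,r)/4$. Fix $\rho\in(0,\beta/2)$ such that the binary relative entropy satisfies $\mathrm{kl}(\beta/2\,\|\,\rho)\ge r+1$. Let $n=\lfloor c_1\nu/\theta^2\rfloor$. For small $c_2$, the sample size $T\ge\nu$ is large, and
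$$\theta^2n\ge c_1\nu/2\ge1,\qquad mhn\le mh^2\theta n\le c_1T.$$

**The law.** Name the three isolated points $\xi_{\rm g},\xi_{\rm b},\xi_{\rm o}$. Set $P(\xi_{ik})=(1+\theta)^{k-h}n/T$ and $P(\xi_{\rm g})=\rho$. Put the remaining mass on $\xi_{\rm b}$.

**The types.** Consider samples with counts $n_{ik}\in(n,(1+\theta)n]$ and $n_{\rm g}\in[\rho T,\beta T]$. The remaining count satisfies
$$n_{\rm b}\ge(1-3\beta/2)T\ge\max(\alpha',1/4)\,T.$$
Let $f$ be the ratio of empirical frequency to probability at each atom. Then
$$(1+\theta)^{h-k}<f_{ik}\le(1+\theta)^{h-k+1},\qquad 1\le f_{\rm g}\le1/\rho,\qquad 1/4\le f_{\rm b}\le1.\tag{10}$$
Writing $\bar f=\max f$, we have $\log(\bar f/f_{\rm b})\le R:=h\theta+\log(4/\rho)\le Ch\theta$. Put $z=rT+(1+\eta T)R$. Since $\eta\theta T\le m$ and $mh\le c_2T$,
$$z\le rT+Cmh<(r+1)T.$$

Let $S=\sum_t\log f(\xi_t)$, which is $T$ times the relative entropy of the type with respect to $P$. Fix $(n_{ik})$ and vary $n_{\rm g}$.

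- At $n_{\rm g}=\lceil\rho T\rceil$, we have $S\le2c_1T+2\le rT$.
- At $n_{\rm g}=\lfloor\beta T\rfloor$, data processing gives $S\ge(r+1)T$.
- The derivative of $S$ in $n_{\rm g}$ is $\log(f_{\rm g}/f_{\rm b})\le R$.

Hence for each pattern $(n_{ik})$ we can choose $n_{\rm g}$ with $z<S\le z+R$.

**The losses.** We use one decision for each chosen type. Start with continuous bump functions of heights $f_{ik}$, $f_{\rm g}$ and $\bar f$, equal to these heights on $B(\zeta_{ik},\epsilon)$, $B(\xi_{\rm g},\epsilon)$ and $B(\xi_{\rm o},\epsilon)$ respectively. Choose each support so that it contains no atom of $P$ outside the corresponding ball.

Let $F$ be the maximum of these bumps and the constant $f_{\rm b}$. The ladder property and (10) imply that $F=f$ on all atoms. Take $\ell=-F$, so that $\mathbb E_P\ell=-1$ and $\bar\ell=-f_{\rm b}$.

**The adversary.** The adversary shifts every sample at $\xi_{ik}$ to $\zeta_{ik}$. It also moves $\lfloor\alpha'T\rfloor$ samples from $\xi_{\rm b}$ to $\xi_{\rm o}$, when that many are available. On a chosen type, the numbers $W_t=-\ell^{\mathcal N}(\zeta_t)\le\bar f$ satisfy
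$$\sum_t\log W_t\ge S+\lfloor\alpha'T\rfloor\log(\bar f/f_{\rm b}).$$
With the weights from (5), it follows that
$$T\Big(\sum_t\gamma_t\log W_t+\alpha\log f_{\rm b}\Big)\ge S-(\alpha T-\lfloor\alpha'T\rfloor)\log\frac{\bar f}{f_{\rm b}}\ge S-(1+\eta T)R>rT.$$
Taking $\tau=0$ in (5) gives $\hat c_{\rm HR}<-1$. So every chosen type leads to disappointment.

**The probability.** The bounds $\sqrt k\le k!\,(e/k)^k\le e\sqrt k$ show that each chosen type has probability at least
$$e^{-S-2}\,T^{-1/2}\,(e\sqrt{2n})^{-mh}.$$
There are at least $(\theta n/2)^{mh}$ such types. Using $S\le rT+Cmh$ and $T\le\nu mh^3$, we obtain
$$\mathcal E_T\ge\frac{mh}2\log(\theta^2n)-\frac12\log T-Cmh\ge\frac{mh-1}2\log\nu-Cmh.$$
For small $c_2$ this is at least $\frac18mh\log\nu$. ∎

*Proof of Theorem 3.2.* All upper bounds follow from Theorem 3.1, Proposition 2.2(ii) and the trivial bound $\mathcal E_T\le rT$. For the lower bounds, put $h_0=\lfloor\epsilon/\delta\rfloor$ and assume $T\ge2/c_2$ and $\eta\le c_2/2$.

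**Case $\eta T\le m_0$.** Apply Lemma C.1 with
$$\theta=1,\qquad m=\min(m_0,\lfloor c_2T\rfloor),\qquad h=\min\big(h_0,\lfloor\sqrt{c_2T/m}\rfloor\big).$$

- If $m<m_0$, then $mh\asymp T$.
- If $m=m_0$ and $h<h_0$, then $mh\asymp\sqrt{\mu T}$.
- Otherwise the bound is $\frac18m_0h_0\log(T/(m_0h_0^2))$, and this logarithm is at least 1.

In each case $\mathcal E_T\ge c\min\{T,\Phi_{\mu,\epsilon/\delta}(T)\}$, which proves (a).

Under the hypothesis of (b), we have $T\le m_0/\eta\le C\mu(\epsilon/\delta)^2$, so $\Phi_{\mu,\epsilon/\delta}(T)\asymp\sqrt{\mu T}$. This proves (b) in the present case. The choice $T=\lfloor m_0/\eta\rfloor$ gives $\sup_T\mathcal E_T\ge c\mu/\sqrt\eta$.

**Case $\eta T>m_0$.** This arises only in (b). Take
$$m=m_0,\qquad \theta=\frac{m_0}{\eta T},\qquad h=\lfloor\sqrt{c_2/\eta}\rfloor\le h_0.$$
Then $\eta\theta T=m$ and $\nu=1/(\eta h^2)\ge1/c_2$. The condition $\theta\ge1/h$ reads $T\le m_0h/\eta$, which holds for $T\le c\mu\eta^{-3/2}$. Lemma C.1 now gives $\mathcal E_T\ge m_0h/8\ge c\mu/\sqrt\eta$. ∎
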